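\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Nc}{\mathcal{N}_c}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{An Elementary Proof of the Decoupling Principle for Generalized Linear Regression with IID Row Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zou and Yang used the replica method to obtain the free energy and a decoupling principle for the generalized linear model with independent identically distributed (IID) rows. This paper gives a rigorous and elementary proof. Measurements are added one at a time. The central limit theorem gives the information carried by each, and two telescoping sums give the free energy. Differentiating it identifies the joint law of a row and its posterior mean. No interpolation or theory of Hamilton--Jacobi equations is needed, and the prior and the matrix entries need only two moments. The decoupling principle as originally stated fails when the model has a linear symmetry. We show that this is the only obstruction, and that vanishing side information removes it.
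\end{abstract}

\section{Introduction}
A matrix $X\in\C^{N\times M}$ with IID rows is to be estimated from a known random matrix $H\in\C^{L\times N}$ and observations
\begin{equation}\label{model}
y_\ell\sim P(\cdot\,|z_\ell),\qquad z_\ell=\sum_{n=1}^N h_{\ell n}x_n,\qquad \ell=1,\dots,L .
\end{equation}
The main result of Zou and Yang \cite[Proposition 1]{ZY} says that, in a large system, each row $x_n$ and its minimum mean square error (MMSE) estimate behave as in a single $M$-dimensional Gaussian channel. The noise of that channel solves a fixed point equation, and the relevant solution is the one of least free energy. Their derivation follows \cite{Tanaka,GV}. It rests on the replica trick and an assumption of replica symmetry.

Rigorous work has mostly concerned the free energy. The scalar linear model was treated in \cite{RP,BMDK}, and the scalar generalized linear model in \cite{BKMMZ} by adaptive interpolation. Vector rows appear in \cite{Aubin}, under a technical hypothesis which, according to its authors, later refinements such as \cite{BR} can circumvent. These interpolation proofs differentiate along a path of Gaussian models, prove concentration of overlaps, and choose the path by a differential equation whose Jacobian must be controlled. Unbounded priors and non-Gaussian matrices then need separate arguments. Another route identifies the limit as the solution of a Hamilton--Jacobi equation \cite{Mourrat,CMX}; it covers scalar generalized linear models \cite{CX}. Posterior marginals of scalar models are studied in \cite{SS} by leave-one-out expansions.

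The contributions of this paper are the following.
\begin{itemize}
\item We prove the free energy formula from Lemmas \ref{lem:j}--\ref{lem:one} and two telescoping sums. All the overlap concentration that is needed comes from one inequality: no estimator beats the MMSE with non-vanishing probability. General $M$, unbounded priors and non-Gaussian $H$ take no extra work.
\item We deduce the decoupling principle from the free energy, without expanding the posterior, and we determine when symmetry makes it fail.
\end{itemize}

Several ideas are borrowed. Adding one measurement and applying a conditional central limit theorem is due to Reeves and Pfister \cite{RP}. The telescoping sums are discrete versions of comparison arguments for the Hopf formula \cite{BE}, brought to inference in \cite{Mourrat,CMX}. For spin glasses, \cite{BCHIM} uses permutation symmetry and an elementary passage to the Hopf formula, and \cite{CM} obtains a formula of the same shape as ours with only one convex term. Probing a posterior with weak side channels is standard; see \cite{BP}.

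Section II describes the model, Section III states the results, and Section IV proves them. Three lemmas about $M$-dimensional channels are proved in the appendices.

\textbf{Notations:} Rows are written as column vectors. $\preceq$ is the order on Hermitian matrices, and $\Nc$ is the circular complex Gaussian law. $C$ denotes constants independent of $N$. For a probability measure $\mu$ we write $\mu(f)=\int f\,d\mu$ and $\Ent_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$.

\section{Problem Formalization}
\subsection{System Model}
The rows $x_n$ have law $P_{\mathsf X}$, with zero mean and covariance $\Xi\succ0$. The variables $\sqrt L\,h_{\ell n}$ are IID copies of a fixed $\xi$, independent of $X$, with $\E\xi=\E\xi^2=0$ and $\E|\xi|^2=1$. The outputs $y_\ell\in\C^M$ are independent given $(H,X)$. We fix $M$ and let $N\to\infty$ with $L/N\to\alpha\in(0,\infty)$. Then $z_1$ converges in law to $z\sim\Nc(0,\Xi/\alpha)$. Let $y\sim P(\cdot\,|z)$.

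Some regularity, left implicit in \cite{ZY}, is necessary.\footnote{If $\xi$ and $P_{\mathsf X}$ are discrete, changing the channel on a countable set changes the model but not the replica formula. Likewise, $\E\xi^2=0$ is what makes $z$ circular, as it is taken to be in \cite{ZY}.} We assume the following throughout.

\begin{assumption}\label{ass}
The map $z\mapsto P(\cdot\,|z)$ is continuous in total variation at almost every point, and $I(z_1;y_1)\to I(z;y)<\infty$.
\end{assumption}

The second condition follows from the first if, for some law $P_0$, the divergence $k(z)=D_{\rm KL}(P(\cdot\,|z)\|P_0)$ is almost everywhere continuous and $O(1+|z|^2)$. Indeed, $I(z_1;y_1)=\E k(z_1)-D_{\rm KL}(P_{y_1}\|P_0)$, and both information and divergence are lower semicontinuous. This covers correlated Gaussian noise, quantizers and noisy phase retrieval.

\subsection{MMSE Estimator}
The estimator is $\hat x_n=\E[x_n|Y,H]$, and its MMSE matrix is $\E\Cov(x_n|Y,H)$. When the channel has a density and the conditional entropy $\mathcal H(y_1|z_1)$ is finite, the free energy is
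\begin{equation}\label{free}
\mathcal F=-\frac1N\E\log P(Y|H)=\frac1N I(X;Y|H)+\frac LN\,\mathcal H(y_1|z_1).
\end{equation}
The last term involves one measurement only, so we work with the mutual information.

\section{Main Results}
\subsection{Equivalent Single-Vector Channel}
For $R\succeq0$, let
\begin{equation}\label{single}
u=R^{1/2}x+g,\qquad x\sim P_{\mathsf X},\quad g\sim\Nc(0,\Id).
\end{equation}
If $R\succ0$, this amounts to observing $x$ in noise of covariance $R^{-1}$. Put
\[
\hat x=\E[x|u],\qquad i(R)=I(x;u),\qquad m(R)=\E\Cov(x|u).
\]
For $Q$ in $\mathcal Q=\{0\preceq Q\preceq\Xi\}$, split $z=v+w$ into independent parts $v\sim\Nc(0,(\Xi-Q)/\alpha)$ and $w\sim\Nc(0,Q/\alpha)$. Put $j(Q)=I(z;y|v)$ and, when $Q\succ0$,
\[
s=\alpha Q^{-1}\E[w|v,y],\qquad \Gamma(Q)=\E\,ss^\dag .
\]
The potential is
\begin{equation}\label{pot}
\Phi(Q)=\alpha j(Q)+i^*(Q),\qquad i^*(Q)=\sup_{R\succeq0}\{i(R)-\Tr(RQ)\}.
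\end{equation}

To compare with \cite{ZY}, set $A=\Xi$, $B=\Xi-Q$ and $\tilde B=R$, and let $B_z$ be the covariance of $\E[z|v,y]$. Then $\Gamma(Q)=(A-B)^{-1}(\alpha^2B_z-\alpha B)(A-B)^{-1}$, so their fixed point equations read
\begin{equation}\label{fp}
R=\Gamma(Q),\qquad Q=m(R).
\end{equation}
Since $i$ is concave with gradient $m$, at a solution we have
\[
\Phi(Q)=i(\tilde B)-\Tr((A-B)\tilde B)+\alpha I(z;y|v).
\]
Adding the constant $\alpha\mathcal H(y|z)$, as in \eqref{free}, gives their expression for the free energy.

\subsection{Analytical Results}
\begin{proposition}[Free energy]\label{prop:free}
We have
\[
\lim_{N\to\infty}\frac1NI(X;Y|H)=\min_{Q\in\mathcal Q}\Phi(Q).
\]
\end{proposition}
\begin{proof}See Section \ref{sec:free}.\end{proof}

\begin{definition}
A \emph{symmetry} of the model is a matrix $T\neq\Id$ such that $Tx\sim P_{\mathsf X}$ and $P(\cdot\,|Tz)=P(\cdot\,|z)$ for almost every $z$.
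\end{definition}

\begin{proposition}[Decoupling principle]\label{prop:dec}
Suppose that $\Phi$ has a unique minimizer $Q_\star$, and that $Q_\star$, $\Xi-Q_\star$ and $R_\star=\Gamma(Q_\star)$ are positive definite. Let $(x,\hat x)$ refer to \eqref{single} with $R=R_\star$.
\begin{itemize}
\item[(a)] The pair $(Q_\star,R_\star)$ solves \eqref{fp}, and is therefore the solution of least free energy.
\item[(b)] If the model has no symmetry, then $(x_n,\hat x_n)$ converges in law to $(x,\hat x)$, and the MMSE matrix converges to $Q_\star$.
\item[(c)] With or without symmetry, there is a sequence $t_N\to0$ such that the conclusions of (b) hold when the estimator also sees each row through an independent copy of \eqref{single} with $R=t_N\Id$.
\end{itemize}
\end{proposition}
\begin{proof}See Sections \ref{sec:joint} and \ref{sec:sym}.\end{proof}

\subsection{Discussion}
The standing hypotheses of Proposition \ref{prop:dec} spell out those of \cite{ZY}. There $B$ and $\tilde B$ are positive definite, $A-B$ is inverted, and minimization is taken to select one solution. Proposition \ref{prop:free} needs none of this, and shows that the boundary of $\mathcal Q$ must take part in the minimization. Our matrices are Hermitian; unlike in \cite{ZY}, they need not be real or commute.

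\begin{remark}[The exception is necessary]
If $z\mapsto P(\cdot\,|z)$ is injective, as for the Gaussian and noisy quantized channels of \cite{ZY}, there is no symmetry. Conversely, let $T$ be a symmetry with $P(\cdot\,|Tz)=P(\cdot\,|z)$ for every $z$, which is automatic for continuous channels. Then $(TX^{\rm T},H,Y)$ and $(X^{\rm T},H,Y)$ have the same law, so $T\hat x_n=\hat x_n$. Thus $\hat x_n$ lies in a fixed proper subspace. Since $\hat x$ has covariance $\Xi-Q_\star\succ0$, the conclusion of (b) fails.

This does occur. Take $M=1$, $P_{\mathsf X}=\Nc(0,1)$ and $y=|\sqrt\alpha z+g|$. Then $j$ does not depend on $\alpha$, $j(1/2)<j(1)$, and $\Phi(Q)=\alpha j(Q)+Q-1-\log Q$. For large $\alpha$ the minimizers lie in $(0,1)$ and satisfy $\Gamma(Q)=1/Q-1>0$. The minimizer is unique wherever the concave function $\alpha\mapsto\min\Phi$ is differentiable. Yet $\hat x_n=0$.
\end{remark}

\section{Information-Theoretic Analysis}
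\subsection{Tools}
We use four standard facts.

\emph{(T1) Gaussian observations} \cite{GSV,PV,PP,RPD}. Let $X$ have finite second moment, let $D$ be any side information, and let $U$ consist of $u_n=S^{1/2}x_n+g_n$ with fresh standard noise. Then $S\mapsto I(X;U|D)$ is concave and continuous on $S\succeq0$. On $S\succ0$ it is continuously differentiable, with gradient $\sum_n\E\Cov(x_n|D,U)$.\footnote{Concavity is needed from the literature only for bounded inputs. Conditioning on $J=\lfloor\|X\|/r\rfloor$ changes the information by at most the entropy of $J$, which vanishes as $r\to\infty$.}

\emph{(T2) Poisson observations} \cite{GSV2}. Let $f$ take values in $[1,2]$, and let $O$ consist of fresh independent Poisson counts with means $\theta f(x_n)$. Then $\partial_\theta I(X;O|D)=\sum_n\E\Ent_{\mu_n}(f)$, where $\mu_n$ is the law of $x_n$ given $(D,O)$. By Jensen's inequality, this derivative is nonincreasing in $\theta$.

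\emph{(T3) Central limit theorem.} Let $h$ be a fresh row of $H$. Let $a_n$ be random vectors independent of $h$, with $|a_n|^2$ uniformly integrable. If $N^{-1}\sum_na_na_n^\dag\to\Sigma$ in law, then $\sum_nh_na_n$ converges, jointly with it, to a vector that is $\Nc(0,\Sigma/\alpha)$ given $\Sigma$. This is Lindeberg's theorem applied conditionally, as $\max_n|a_n|^2/N\to0$ in probability.

\emph{(T4) Quantization.} For every $\kappa>0$ there is a randomized function $y^\circ$ of $y$, with finitely many values and $P(y^\circ|z)\ge c>0$, such that $I(z;y|y^\circ)<\kappa$ and $I(z_1;y_1|y_1^\circ)<\kappa$ for large $N$. To obtain it, quantize $y$ finely and replace the result by a uniform symbol with small probability. The bound for $z_1$ follows from Assumption \ref{ass}, which also gives $I(z_1;y_1^\circ)\to I(z;y^\circ)$.

Scalar interpolation proofs use the concavity of $j$. We need only Jensen's inequality along monotone paths.

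\begin{lemma}\label{lem:j}
The function $j$ is continuous and nondecreasing on $\mathcal Q$. In the interior it is continuously differentiable, with $\alpha\nabla j=\Gamma$. If $Q:[0,1]\to\mathcal Q$ is continuous and monotone for $\preceq$, then $\int_0^1 j(Q(t))\,dt\le j\big(\int_0^1Q(t)\,dt\big)$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\subsection{No Estimator Beats the MMSE}
Fix continuous functions $f_1,f_2,\ldots:\C^M\to[1,2]$ that are dense in $L^1(P_{\mathsf X})$ among all $[1,2]$-valued functions. Extend \eqref{model} to infinitely many measurements, keeping the variance $1/L$. For $\theta\in[0,\infty)^K$, let the data $D(\ell,S,\theta)$ consist of
\begin{itemize}
\item the first $\ell$ rows of $H$ and their outputs;
\item the observations $u_n=S^{1/2}x_n+g_n$, $n\le N$;
\item Poisson counts $o_{nk}$ with means $\theta_kf_k(x_n)$, $n\le N$, $k\le K$.
\end{itemize}
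The counts are needed only for Proposition \ref{prop:dec}. Until Section \ref{sec:joint}, $\theta$ is fixed, while $\ell=O(N)$ and the bounded matrix $S$ may depend on $N$. With $D=D(\ell,S,\theta)$, define
\[
I_\ell(S)=\frac1NI(X;D),\qquad Q_\ell(S)=\E\Cov(x_1|D),\qquad \Delta_\ell(S)=N\big(I_{\ell+1}(S)-I_\ell(S)\big).
\]
By (T1), $\nabla I_\ell=Q_\ell\in\mathcal Q$. If $(h,y)$ denotes the next measurement, then
\[
\Delta_\ell(S)=I(X;y|D,h)=I(X;y|h)-I(D;y|h).
\]
Hence $0\le\Delta_\ell\le C$, and both $\Delta_\ell(S)$ and $Q_\ell(S)$ are nonincreasing in $\ell$ and $S$.

\begin{lemma}\label{lem:conc}
The information density $\imath=\log\frac{dP_{X|D}}{dP_X}(X)$ satisfies $\E|\imath-\E\imath|=o(N)$.
\end{lemma}
\begin{proof}
Quantizing the outputs as in (T4) lowers $\imath$ by a conditional information density $J$. We have $\E J\le\kappa\ell$ by the chain rule, and $\E e^{-J}\le1$, so $\E|J|\le\kappa\ell+2$. We may therefore assume that the output is finite and $P(y|z)\ge c$. Write $\imath=\lambda(X)-\log\int e^\lambda\,dP_X$, where
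\[
\lambda(\tilde X)=\sum_{l\le\ell}\log P\Big(y_l\Big|\sum_nh_{ln}\tilde x_n\Big)-\sum_n|u_n-S^{1/2}\tilde x_n|^2+\sum_{n,k}\big(o_{nk}\log f_k(\tilde x_n)-\theta_kf_k(\tilde x_n)\big).
\]
Let $\Omega$ be the list of IID triples $\omega_n=(x_n,g_n,o_n)$. Given $\Omega$, the pairs $(h_l,y_l)$ are independent, and changing one moves $\imath$ by at most $2\log(1/c)$. By the Efron--Stein inequality the conditional variance is $O(N)$. It remains to treat $G(\Omega)=\E[\imath|\Omega]$, which is a symmetric function of the triples.

Take an independent copy $\Omega'$ and reorder it to minimize $\sum_n|\omega_n-\omega_n'|^2$. This leaves $G(\Omega')$ unchanged. The minimum has mean $o(N)$, by the law of large numbers in quadratic Wasserstein distance. Generate both data sets with the same $H$, coupling each $y_l$ and $y_l'$ maximally. Since $\E|z_l-z_l'|^2\to0$, Assumption \ref{ass} shows that the total variation distance between $P(\cdot\,|z_l)$ and $P(\cdot\,|z_l')$ tends to zero in mean. In particular, $o(N)$ outputs differ on average.

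Jensen's inequality gives
\[
\imath'-\imath\le\big[\lambda'(X')-\lambda(X)\big]+\int(\lambda-\lambda')\,dP_{X|D}.
\]
Both terms are $o(N)$ in $L^1$. For the parts involving the outputs, this follows from the coupling. The rest of the bracket is a difference of two IID sums with equal means. In the integral, the Poisson part is at most $\sum_{n,k}|o_{nk}-o'_{nk}|$. The Gaussian part is controlled by Cauchy--Schwarz, because
\[
\E\sum_n|u_n-u_n'|^2=o(N),\qquad \E\int\sum_n|u_n-S^{1/2}\tilde x_n|^2\,dP_{X|D}(\tilde X)=NM .
\]
As $G(\Omega)$ and $G(\Omega')$ are IID, we conclude that $\E|G-\E G|\le2\E(G(\Omega')-G(\Omega))_+\le2\E(\imath'-\imath)_+=o(N)$.
\end{proof}

Fix $\delta>0$. Let $D'$ be fresh observations of one of two kinds: $\sqrt\delta\,b^\dag x_n+g_n'$ for a unit vector $b$, or Poisson counts with means $\delta f_k(x_n)$. The pair $(D,D')$ has a sufficient statistic of the form above, with $S+\delta bb^\dag$ in place of $S$ or $\theta_k+\delta$ in place of $\theta_k$. Applying Lemma \ref{lem:conc} twice gives
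\[
\log\frac{p(D'|X)}{p(D'|D)}=I(X;D'|D)+o_P(N).
\]
Let $q$ be any density for $D'$ built from $D$ and independent randomness. Then $\E[q(D')/p(D'|D)]\le1$, so Markov's inequality yields
\begin{equation}\label{markov}
\log\frac{p(D'|X)}{q(D')}\ge I(X;D'|D)-o_P(N).
\end{equation}
This is the familiar step in strong converses for source coding.

In the Gaussian case, take $q=\prod_n\Nc(\sqrt\delta\,r_n,1)$, where the estimates $r_n$ satisfy $\E\sum_n|r_n|^2=O(N)$. The left side of \eqref{markov} is $\delta\sum_n|b^\dag x_n-r_n|^2+O_P(\sqrt N)$. By (T1),
\begin{equation}\label{gauss}
\frac1N\sum_n|b^\dag x_n-r_n|^2\ge b^\dag Q_\ell(S+\delta\Id)\,b-o_P(1).
\end{equation}
In the Poisson case, take independent Poisson laws with means $\delta r_n$, where $r_n\in[1,2]$. With $d(f,r)=f\log(f/r)-f+r$, we get in the same way
\begin{equation}\label{poisson}
\frac1N\sum_nd(f_k(x_n),r_n)\ge\frac{I(X;D'|D)}{\delta N}-o_P(1).
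\end{equation}

\subsection{One More Measurement}
Call a sequence of data $D=D(\ell,S,\theta)$ with $S\succ0$ \emph{stable at $Q$} if
\[
Q_\ell(S)\to Q\qquad\text{and}\qquad\lim_{\delta\downarrow0}\liminf_{N\to\infty}\Tr Q_\ell(S+\delta\Id)=\Tr Q .
\]
Let $p_Q(\cdot\,|v)=\E_wP(\cdot\,|v+w)$, where $w\sim\Nc(0,Q/\alpha)$.

\begin{lemma}\label{lem:one}
Let $D$ be stable at $Q$, and let $(h,y)$ be the next measurement. Put $\check x_n=\E[x_n|D]$ and $\check z=\sum_nh_n\check x_n$. Then, for every Borel set $\mathcal A$,
\begin{equation}\label{pred}
\E\big|P(y\in\mathcal A|D,h)-p_Q(\mathcal A|\check z)\big|\to0 ,
\end{equation}
and $\Delta_\ell(S)\to j(Q)$.
\end{lemma}
\begin{proof}
Draw $X'$ from the posterior, and put $e_n=x_n-\check x_n$ and $e_n'=x_n'-\check x_n$. Write $[a,a']=N^{-1}\sum_na_na_n'^\dag$. By stability, \eqref{gauss} holds with $b^\dag Qb$ on the right.

First take $r_n=b^\dag\check x_n$. The nonnegative variable $b^\dag[e,e]b$ is at least $b^\dag Qb-o_P(1)$, and its mean tends to $b^\dag Qb$. So it converges in $L^1$, and polarization gives $[e,e]\to Q$.

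Next take $r_n=b^\dag\check x_n+\zeta a_n$, where $\zeta\in\C$ and $a_n$ is a fixed coordinate of $\check x_n$ or of $e_n'$. Expanding the square gives
\[
2\Re\big(\bar\zeta\,b^\dag[e,a]\big)\le|\zeta|^2[a,a]+o_P(1).
\]
Letting $\zeta\to0$ along the four half-axes shows that $[e,\check x]\to0$ and $[e,e']\to0$ in probability. Since $[x,x]\to\Xi$, also $[\check x,\check x]\to\Xi-Q$. The same limits hold with $e$ and $e'$ exchanged.

By (T3), the projections $(\check z,z,z')$ of $(\check X,X,X')$ on $h$ converge in law to $(v,v+w,v+w')$, where $w'$ is an independent copy of $w$. Given $(D,h)$, the vectors $z$ and $z'$ are IID. Hence the second moment of the difference in \eqref{pred} equals
\[
\E\big[\big(P(\mathcal A|z)-p_Q(\mathcal A|\check z)\big)\big(P(\mathcal A|z')-p_Q(\mathcal A|\check z)\big)\big].
\]
Since $v+w$ has a density, the integrand is almost surely continuous under the limit law. Its limiting mean is zero, which proves \eqref{pred}.

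The same holds for the finite output $y^\circ$ of (T4). Therefore
\[
I(X;y^\circ|D,h)=\mathcal H(y^\circ|D,h)-\mathcal H(y^\circ|z)\longrightarrow I(v+w;y^\circ|v).
\]
The two sides are within $\kappa$ of $\Delta_\ell(S)$ and $j(Q)$, respectively.
\end{proof}

It follows that, for fixed $\eta>0$ and uniformly in $\ell=O(N)$ and bounded $S\succeq0$,
\begin{equation}\label{key}
\int_\eta^{2\eta}\big|\Delta_\ell(S+t\Id)-j\big(Q_\ell(S+t\Id)\big)\big|\,dt\to0 .
\end{equation}
Indeed, along any sequence of $(\ell,S)$, Helly's theorem gives a subsequence on which the monotone functions $t\mapsto Q_\ell(S+t\Id)$ converge pointwise. The data are stable at every continuity point of the limit, and dominated convergence applies.

\subsection{Evaluation of Free Energy}\label{sec:free}
The functions $i_\theta=I_0$ and $m_\theta=Q_0$ do not depend on $N$. Define $i_\theta^*$ as in \eqref{pot}. By concavity,
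\begin{equation}\label{legendre}
i_\theta(R)\le i_\theta^*(Q)+\Tr(RQ),\quad\text{with equality if }R\succ0\text{ and }Q=m_\theta(R).
\end{equation}
For $p=(a,\varepsilon,\theta)$, put $\Phi_p(Q)=aj(Q)+\varepsilon\Tr Q+i_\theta^*(Q)$. We show that, if $L'/N\to a>0$, then
\begin{equation}\label{general}
I_{L'}(\varepsilon\Id)\to V(p):=\min_{\mathcal Q}\Phi_p .
\end{equation}
Proposition \ref{prop:free} is the case $p=p_0:=(\alpha,0,0)$. Both sides of \eqref{general} are Lipschitz in $\varepsilon$ with constant $\Tr\Xi$, so we may assume $\varepsilon>0$.

\emph{Upper bound.} Fix $\eta>0$ and $Q\in\mathcal Q$ with $Q\succ0$. For $\ell\le L'$, set
\[
\bar I_\ell(S)=\frac1\eta\int_\eta^{2\eta}I_\ell(S+t\Id)\,dt,\qquad W_\ell=\max_{S\succeq0}\{\bar I_\ell(S)-\Tr(SQ)\}.
\]
The maximizers lie in a fixed bounded set, because $0\le I_\ell(S)\le C+\log\det(\Id+S\Xi)$. Let $S$ attain $W_{\ell+1}$, so that $\nabla\bar I_{\ell+1}(S)\preceq Q$. The matrix $\nabla\bar I_\ell(S)-\nabla\bar I_{\ell+1}(S)$ is positive semidefinite, with trace
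\[
\frac{\Delta_\ell(S+\eta\Id)-\Delta_\ell(S+2\eta\Id)}{N\eta}=O(1/N).
\]
The path $t\mapsto Q_\ell(S+t\Id)$ is monotone, so \eqref{key} and Lemma \ref{lem:j} give
\[
N(W_{\ell+1}-W_\ell)\le\frac1\eta\int_\eta^{2\eta}\Delta_\ell(S+t\Id)\,dt\le j\big(\nabla\bar I_\ell(S)\big)+o(1)\le j(Q)+o(1).
\]
Also $W_0\le i_\theta^*(Q)+2\eta\Tr\Xi$. Summing over $\ell$,
\[
I_{L'}(\varepsilon\Id)\le W_{L'}+\varepsilon\Tr Q\le\Phi_p(Q)+2\eta\Tr\Xi+o(1).
\]
Let $\eta\to0$. A singular $Q$ is reached through $(1-t)Q+t\Xi$, since $j$ is continuous and $i_\theta^*$ is nonincreasing.

\emph{Lower bound.} Fix $\kappa\in(0,1)$, put $\tau_\ell=1-\ell/L'$, and consider the indices with $\tau_\ell\ge\kappa$. For $S\succeq0$, set
\[
\psi_\ell(S)=\tau_\ell\,i_\theta(\varepsilon\Id+S/\tau_\ell),\qquad F_\ell(S)=I_\ell(\varepsilon\Id+S)-\psi_\ell(S)+\kappa\Tr S,
\]
and now let $W_\ell=\min F_\ell$. Then $W_0=0$ and $W_\ell\le F_\ell(0)\le I_{L'}(\varepsilon\Id)$. Concavity of $i_\theta$ gives $F_\ell(S)\ge\kappa\Tr S$. So the minimizers lie in a fixed bounded set, on which $F_{\ell+1}-F_\ell=O(1/N)$.

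Let $S$ attain $W_{\ell+1}$. Put $S'=\varepsilon\Id+S$ and $Q=m_\theta(\varepsilon\Id+S/\tau_\ell)$. Use \eqref{legendre} as an equality for $\psi_\ell$ and as an inequality for $\psi_{\ell+1}$:
\begin{equation}\label{step}
W_{\ell+1}-W_\ell\ge F_{\ell+1}(S)-F_\ell(S)\ge\frac{\Delta_\ell(S')}N+\frac{i_\theta^*(Q)+\varepsilon\Tr Q}{L'} .
\end{equation}

It remains to compare $\Delta_\ell(S')$ with $j(Q)$. By uniform continuity of $m_\theta$ on compact sets of positive definite matrices, there is $\delta>0$, independent of $N$ and $\ell$, such that $\psi_\ell(S+\delta bb^\dag)-\psi_\ell(S)\ge\delta(b^\dag Qb-\kappa)$ for all unit vectors $b$. Since $S$ minimizes $F_\ell$ up to $O(1/N)$,
\[
\delta(b^\dag Qb-2\kappa)-O(1/N)\le I_\ell(S'+\delta bb^\dag)-I_\ell(S')\le\delta\,b^\dag Q_\ell(S'+2\eta\Id)\,b+2\eta\Tr\Xi .
\]
For the second inequality, shift both arguments by $2\eta\Id$ and use concavity. Choose $2\eta\Tr\Xi=\kappa\delta$. Then $Q\preceq Q_\ell(S'+2\eta\Id)+4\kappa\Id$ for large $N$. By \eqref{key} and monotonicity,
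\[
\Delta_\ell(S')\ge j\big(Q_\ell(S'+2\eta\Id)\big)-o(1)\ge j(Q)-\beta(\kappa)-o(1),
\]
where $\beta(\kappa)\to0$ as $\kappa\to0$, because $j$ is continuous and nondecreasing on the compact set $\mathcal Q$. Summing \eqref{step} gives
\[
\liminf_{N\to\infty}I_{L'}(\varepsilon\Id)\ge(1-\kappa)\big(V(p)-a\beta(\kappa)\big).
\]
Letting $\kappa\to0$ proves \eqref{general} and Proposition \ref{prop:free}.\hfill$\square$

\subsection{Joint Distribution}\label{sec:joint}
Assume from now on the hypotheses of Proposition \ref{prop:dec}. In the channel \eqref{single} with $R=R_\star$, let $\nu$ be the law of $\hat x$ and let $\pi_\star$ be the law of the random measure $P_{x|u}$. Put $c_k=\int\Ent_\mu(f_k)\,\pi_\star(d\mu)$.

\begin{lemma}\label{lem:env}
We have $Q_\star=m(R_\star)$. Moreover, for fixed $K$ and $p\to p_0$,
\[
V(p)=V(p_0)+(a-\alpha)j(Q_\star)+\varepsilon\Tr Q_\star+\sum_{k\le K}\theta_kc_k+o(|p-p_0|).
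\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

This gives part (a). For part (c), let $D_t=D(L,t\Id,0)$ and $D_t^+=D(L,t\Id,(t,\dots,t))$, and let $\mu_n$ be the law of $x_n$ given $D_t^+$. Write $\approx$ for equality up to an error that vanishes as $N\to\infty$ and then $t\to0$.

The information is concave in each of $\ell$, $\varepsilon$ and $\theta_k$. Each derivative thus lies between the forward and backward difference quotients with step $t$ (step $\lfloor tN\rfloor$ for $\ell$). By \eqref{general} and Lemma \ref{lem:env},
\begin{gather}
I(X;y_{L+1}|D_0,h_{L+1})\to j(Q_\star),\label{d1}\\
\Tr\E\Cov(x_1|D_t)\approx\Tr Q_\star\approx\Tr\E\Cov(x_1|D_t^+),\label{d2}
\end{gather}
and $\E\Ent_{\mu_1}(f_k)\approx c_k$.

Apply \eqref{poisson} to $D_t^+$ with $\delta=t$ and $r_n=\mu_n(f_k)$. The left side is nonnegative and has mean $\E\Ent_{\mu_1}(f_k)\approx c_k$. The quotient on the right is also $\approx c_k$. So the $L^1$ distance from the left side to $c_k$ is $\approx0$. Conditioning on $D_t^+$ gives
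\begin{equation}\label{d3}
\E\Big|\frac1N\sum_n\Ent_{\mu_n}(f_k)-c_k\Big|\approx0,\qquad k\le K .
\end{equation}
By a diagonal argument, choose $t=t_N\to0$ and $K=K_N\to\infty$ so that the errors in \eqref{d2} and \eqref{d3} tend to zero for every $k$.

We claim that $\pi_N=N^{-1}\sum_n\delta_{\mu_n}$ converges to $\pi_\star$ in probability. The sequence is tight because $\E\mu_n=P_{\mathsf X}$. Let $\pi$ be a subsequential limit in law. The law of large numbers for the $x_n$, conditioned on the data, gives $\int\mu\,\pi(d\mu)=P_{\mathsf X}$ almost surely. Together with \eqref{d3}, this shows that almost surely
\[
\int\mu(f)\log\mu(f)\,\pi(d\mu)=\int\mu(f)\log\mu(f)\,\pi_\star(d\mu)
\]
for all $f=f_k$, and hence, by density, for all measurable $f$ with values in $[1,2]$. Take $f=1+r\varphi$ with $0\le\varphi\le1$, and expand in powers of $r\in[0,1)$. All Taylor coefficients of $(1+r)\log(1+r)$ of positive order are nonzero. So $\mu(\varphi)$ has the same moments, and thus the same law, under $\pi$ and $\pi_\star$. These laws determine the Laplace functional of a random measure, and therefore $\pi=\pi_\star$.

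The mean of $\mu_n$ is approximated in $L^1$, uniformly in $N$, by $\mu_n(\chi)$ with $\chi$ a bounded continuous truncation of the identity. Hence the empirical law of these means converges to $\nu$ in probability. The rows are exchangeable and $x_n$ has conditional law $\mu_n$, so $(x_n,\E[x_n|D_t^+])$ also converges in law to $(x,\hat x)$.

Finally, put $\check x_n=\E[x_n|D_{t_N}]$. By \eqref{d2} and orthogonality, $\E|\check x_n-\E[x_n|D_t^+]|^2\to0$. Thus
\begin{equation}\label{side}
(x_n,\check x_n)\to(x,\hat x)\ \text{in law},\qquad\frac1N\sum_n\delta_{\check x_n}\to\nu\ \text{in probability}.
\end{equation}
The squares $|\check x_n|^2\le\E[|x_n|^2|D_{t_N}]$ are uniformly integrable, so the MMSE matrix tends to $m(R_\star)=Q_\star$. This proves (c).\hfill$\square$

\subsection{Removing the Side Information}\label{sec:sym}
We draw the side information twice and show that the two estimates can differ only by a symmetry. We need one more fact.

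\begin{lemma}\label{lem:prior}
In the channel \eqref{single} with a given $R\succ0$, the law of $\hat x$ determines the prior.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

Write $D_{t_N}=(D_0,U)$, identifying $D_0$ with $(Y,H)$. These data are stable at $Q_\star$, by (c) and by \eqref{d2} at $t=2\delta$. For the next measurement $(h,y)$, Lemma \ref{lem:one} and \eqref{d1} give
\[
I(U;y|D_0,h)=I(X;y|D_0,h)-I(X;y|D_0,U,h)\to0 .
\]
Put $p_\star=p_{Q_\star}$. By Pinsker's inequality and \eqref{pred}, $p_\star(\mathcal A|\check z)-P(y\in\mathcal A|D_0,h)\to0$ in $L^1$. Let $U'$ be a conditionally independent copy of $U$ given $D_0$, with corresponding $\check x_n'$ and $\check z'$. Then
\begin{equation}\label{same}
\E\big|p_\star(\mathcal A|\check z)-p_\star(\mathcal A|\check z')\big|\to0 .
\end{equation}

Let $\gamma$ be a subsequential limit in law of the empirical measure of the pairs $(\check x_n,\check x_n')$. By \eqref{side}, both marginals of $\gamma$ equal $\nu$ almost surely. By (T3), $(\check z,\check z')$ converges to a pair $(v,v')$ which, given $\gamma$, is circular Gaussian with $1/\alpha$ times the covariance of $\gamma$. Each $p_\star(\mathcal A|\cdot)$ is continuous, since $Q_\star\succ0$. Applying \eqref{same} to a countable generating algebra gives $p_\star(\cdot\,|v)=p_\star(\cdot\,|v')$ almost surely.

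Fix a typical $\gamma$. By linear regression, $v'=Tv+r$, where $r$ is independent of $v$ and Gaussian with support a subspace $\mathcal W$. Both $v$ and $v'$ have full support. By continuity,
\begin{equation}\label{inv}
p_\star(\cdot\,|Tv+r)=p_\star(\cdot\,|v)\qquad\text{for all }v\in\C^M,\ r\in\mathcal W,
\end{equation}
and every point has the form $Tv+r$. In particular, $p_\star$ is invariant under translation by $\mathcal W$.

Differentiating the Gaussian density shows that the derivative of $p_\star(dy|v)$ in a direction $b$ is $2\Re(b^\dag s)\,p_\star(dy|v)$. So $R_\star=\E ss^\dag$ is the Fisher information of this family, averaged over $v$. It vanishes on $\mathcal W$, and $R_\star\succ0$ forces $\mathcal W=\{0\}$. Thus $\gamma$ is carried by the graph of $T$, and $T$ preserves $\nu$.

Consequently $T$ preserves the covariance $\Xi-Q_\star$ and the law of $v$. By \eqref{inv}, $s(v,y)=T^\dag s(Tv,y)$, so $T^\dag R_\star T=R_\star$. Hence $T$ preserves the noise law $\Nc(0,R_\star^{-1})$. The signal $Tx$, observed in this noise, therefore has a posterior mean distributed as $T\hat x\sim\nu$. Lemma \ref{lem:prior} gives $Tx\sim P_{\mathsf X}$.

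Then $T$ preserves the covariance $\Xi$, hence $Q_\star$, hence the law of $w$. Now \eqref{inv} reads $\E_wP(\mathcal A|T(v+w))=\E_wP(\mathcal A|v+w)$ for all $v$. Gaussian convolution is injective on bounded functions, so $P(\cdot\,|Tz)=P(\cdot\,|z)$ almost everywhere.

If the model has no symmetry, it follows that $T=\Id$, and every limit $\gamma$ is carried by the diagonal. Given $D_0$, the vectors $\check x_n$ and $\check x_n'$ are IID with mean $\hat x_n$. By uniform integrability,
\[
2\,\E|\check x_n-\hat x_n|^2=\E|\check x_n-\check x_n'|^2\to0 .
\]
Part (b) now follows from (c).\hfill$\square$

\section{Conclusion}
The free energy predicted in \cite{ZY} is correct under second moment conditions and Assumption \ref{ass}. The proof uses concentration of the information density, the central limit theorem for one new measurement, and two telescoping sums. When the minimizer is unique and nondegenerate, the decoupling principle follows for the exact MMSE estimator unless the prior and the channel share a linear symmetry. In that case it holds with vanishing side information.

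\appendices
\section{Proof of Lemma \ref{lem:j}}
For a finite output, $j(Q)=\mathcal H(y|v)-\mathcal H(y|z)$ is continuous by dominated convergence. By (T4), a general $j$ is a uniform limit of such functions. It therefore suffices to prove the other claims in the interior of $\mathcal Q$.

Put $\Sigma=Q/\alpha$. Up to an invertible linear map, $v$ is a Gaussian observation of $z$ with matrix $S=\Sigma^{-1}-\alpha\Xi^{-1}\succ0$. Also $j=I(z;y)+I(z;v|y)-I(z;v)$. By (T1), the gradient of $j$ in $S$ is
\[
\E\Cov(z|v,y)-\Sigma=-\Cov\big(\E[w|v,y]\big)=-\Sigma\Gamma\Sigma .
\]
Since $dS=-\Sigma^{-1}(d\Sigma)\Sigma^{-1}$, we obtain $\alpha\nabla j=\Gamma\succeq0$.

If $Q\preceq Q'$, realize $z=v+w=v'+w'$ with $v'$, $v-v'$ and $w$ independent. Gaussian regression gives $\E[Q^{-1}w|v',z]=Q'^{-1}w'$. The pair $(w,y)$ is independent of $v'$ given $v$, so $s'=\E[s|v',y]$. Hence $\Gamma(Q')\preceq\Gamma(Q)$, and $j$ is concave on every segment with ordered endpoints.

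For a weighted chain $Q_1\preceq\dots\preceq Q_k$, replace $Q_1$ and $Q_2$ by their weighted mean. The result is again a chain, and the average of $j$ has not decreased. Induction gives Jensen's inequality for finite chains, and Riemann sums give it for paths.

\section{Proof of Lemma \ref{lem:env}}
We first note that, uniformly in $R$,
\begin{equation}\label{small}
m_\theta(R)=m(R)+O(|\theta|),\qquad i_\theta(R)=i(R)+\sum_k\theta_k\,\E\Ent_{P_{x|u}}(f_k)+O(|\theta|^2).
\end{equation}
Indeed, given $(x,u)$, a nonzero count has probability $O(|\theta|)$. If all counts vanish, the posterior density changes by a factor $1+O(|\theta|)$. Splitting on these two events bounds $\Tr(m-m_\theta)=\E|\E[x|u,o]-\E[x|u]|^2$ by $O(|\theta|)$. It also shows that the derivative in (T2) moves by $O(|\theta|)$. The coefficients in \eqref{small} are continuous in $R\succ0$ and equal $c_k$ at $R_\star$.

Thus $\Phi_p\to\Phi$ uniformly as $p\to p_0$. Since $\Phi$ is lower semicontinuous with a unique minimizer, any minimizers $Q_p$ of $\Phi_p$ tend to $Q_\star$. For $p$ near $p_0$ they are interior, and $R_p=\varepsilon\Id+a\nabla j(Q_p)$ is positive definite and tends to $R_\star$.

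Move from $Q_p$ towards $m_\theta(R_p)$. Minimality, convexity of $i_\theta^*$ and \eqref{legendre} give
\[
0\le\Tr\big(R_p(m_\theta(R_p)-Q_p)\big)+i_\theta^*(m_\theta(R_p))-i_\theta^*(Q_p)=i_\theta(R_p)-\Tr(R_pQ_p)-i_\theta^*(Q_p).
\]
So $R_p$ attains the supremum that defines $i_\theta^*(Q_p)$, and hence $Q_p=m_\theta(R_p)$. At $p=p_0$ this is the first claim.

Now let one of $p,p'$ equal $p_0$ and let the other tend to $p_0$. Put $Q'=m_{\theta'}(R_p)$, which is $Q_p+O(|p'-p|)$ by \eqref{small}. Then
\begin{align*}
V(p')-V(p)&\le\Phi_{p'}(Q')-\Phi_p(Q_p)\\
&=(a'-a)j(Q')+(\varepsilon'-\varepsilon)\Tr Q'+i_{\theta'}(R_p)-i_\theta(R_p)\\
&\quad+a\big[j(Q')-j(Q_p)-\Tr\big(\nabla j(Q_p)(Q'-Q_p)\big)\big].
\end{align*}
The bracket is $o(|p'-p|)$. By \eqref{small}, the two choices of which point equals $p_0$ give matching upper and lower bounds.

\section{Proof of Lemma \ref{lem:prior}}
The argument is a form of the uniqueness of one step of the Jordan--Kinderlehrer--Otto scheme \cite{JKO}. After a linear change of variables, $R=\Id$. Let $\rho$ be the density of $u$. The function $\log\rho(u)+|u|^2$ is a logarithmic Laplace transform, so it is convex, with real gradient $2\E[x|u]$.

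Suppose that a second prior, with output $u'$ of density $\rho'$, gives the same law of the posterior mean. Couple $u$ and $u'$ so that the two posterior means coincide. Add the tangent inequality of the first convex function at $u$ to that of the second at $u'$. The linear and quadratic terms cancel, leaving
\[
\log\frac{\rho(u')}{\rho'(u')}+\log\frac{\rho'(u)}{\rho(u)}\ge0 .
\]
Taking expectations gives $D_{\rm KL}(\rho'\|\rho)+D_{\rm KL}(\rho\|\rho')\le0$. Hence $\rho=\rho'$, and the two priors have the same characteristic function.

\begin{thebibliography}{99}
\bibitem{ZY} Q. Zou and H. Yang, ``Replica analysis for generalized linear regression with IID row prior,'' arXiv:2109.12357, 2021.
\bibitem{Tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{GV} D. Guo and S. Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
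\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{BMDK} J. Barbier, N. Macris, M. Dia, and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 116, 2019.
\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborov\'a, ``The committee machine: Computational to statistical gaps in learning a two-layers neural network,'' in \emph{Proc. NeurIPS}, 2018; revised version, arXiv:1806.05451.
\bibitem{BR} J. Barbier and G. Reeves, ``Information-theoretic limits of a multiview low-rank symmetric spiked matrix model,'' in \emph{Proc. IEEE ISIT}, 2020.
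\bibitem{Mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for finite-rank matrix inference,'' arXiv:1904.05294, 2019.
\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, and J. Xia, ``Statistical inference of finite-rank tensors,'' arXiv:2104.05360, 2021.
\bibitem{CX} H.-B. Chen and J. Xia, ``Free energy of multi-layer generalized linear models,'' arXiv:2108.12615, 2021.
\bibitem{SS} M. S\'aenz and P. Sur, ``Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out,'' arXiv:2601.00091, 2026.
\bibitem{BE} M. Bardi and L. C. Evans, ``On Hopf's formulas for solutions of Hamilton--Jacobi equations,'' \emph{Nonlinear Anal.}, vol. 8, 1984.
\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, ``Free energy of non-convex vector spin glasses,'' arXiv:2610.18744, 2026.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, ``On Hamilton--Jacobi equations and perceptron models,'' arXiv:2611.20870, 2026.
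\bibitem{BP} J. Barbier and D. Panchenko, ``Strong replica symmetry in high-dimensional optimal Bayesian inference,'' arXiv:2005.03115, 2020.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{RPD} G. Reeves, H. D. Pfister, and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{GSV2} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and conditional mean estimation in Poisson channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
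\bibitem{JKO} R. Jordan, D. Kinderlehrer, and F. Otto, ``The variational formulation of the Fokker--Planck equation,'' \emph{SIAM J. Math. Anal.}, vol. 29, 1998.
\end{thebibliography}

\end{document}
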